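# EXTENSION AND FINITENESS THEOREMS FOR THE EIGENVALUES OF MATRIX CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which maps $\mathbb R\to\mathbb R^m$ list the ordered eigenvalues of a $C^{k,\omega}$ curve of real symmetric $m\times m$ matrices, for every $k\ge1$ and every concave modulus of continuity $\omega$. Such a curve exists if and only if the prescribed eigenvalues can be interpolated, with uniformly bounded norm, on every set of $m+1+km(m+1)/2$ points. This finiteness principle also holds on "graded" subsets of the line, which include the Cantor set and uniform grids. For arbitrary closed subsets of the line we prove a version of Whitney's extension theorem in which only the eigenvalues of the jets need be compatible. We also show that the roots of a hyperbolic polynomial of degree $m$ along a $C^{k,\omega}$ curve are the eigenvalues of a real symmetric $m\times m$ curve of the same class. For the Lorentz polynomial we obtain an explicit test for a function on the line to be the Euclidean norm of a $C^{k,\omega}$ curve.

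**Key words and phrases:** inverse eigenvalue problem, Whitney extension, finiteness principle, hyperbolic polynomials, Lorentz cone, sums of squares.

**AMS Subject Classification.** Primary 15A29, 58C25; Secondary 26C10, 47A55.

## 1. Introduction and notation.

Let $S^m$ be the space of real symmetric $m\times m$ matrices with the operator norm, and let $\lambda(Y)\in\mathbb R^m_\ge$ list the eigenvalues of $Y\in S^m$ in nonincreasing order. A real form $p$ of degree $m$ on $\mathbb R^n$ is *hyperbolic* in the direction $d$ if $p(d)\neq0$ and $z\mapsto p(zd-x)$ has only real roots for all $x$. We write $\lambda_p(x)\in\mathbb R^m_\ge$ for these roots. The determinant on $S^m$ is one example. Another is the Lorentz polynomial $\tau^2-\|x\|^2$, whose root map in the direction $(0,\sqrt2)$ is
$$\beta(x,\tau)=\tfrac1{\sqrt2}(\tau+\|x\|,\ \tau-\|x\|).$$

Sendov [21] showed that a symmetric function $f$ and the composition $f\circ\beta$ have the same first and second order smoothness, although $\beta$ is not differentiable. See [18] for $f\circ\lambda$, and [1] for the convex analysis of $f\circ\lambda_p$. Those results concern functions defined *on* the space of roots. Our subject is maps *into* that space: which curves of roots come from smooth curves, and which of them come from smooth curves of matrices?

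Fix an integer $k\ge1$ and a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Put $\varphi(r)=r^k\omega(r)$. Then
$$\varphi(r)/r^j\ \text{ is nondecreasing for } j\le k\ \text{ and nonincreasing for } j\ge k+1. \tag{1.1}$$
A $C^k$ curve $F$, defined on $\mathbb R$ with values in a normed space, is of class $C^{k,\omega}$ if
$$\|F\|_{k,\omega}=\max\Big\{\max_{j\le k}\sup_t\|F^{(j)}(t)\|,\ \sup_{t\ne s}\frac{\|F^{(k)}(t)-F^{(k)}(s)\|}{\omega(|t-s|)}\Big\}<\infty .$$
Its Taylor polynomial $J_sF$ of order $k$ at $s$ satisfies $\|F(t)-J_sF(t)\|\le\|F\|_{k,\omega}\,\varphi(|t-s|)$. A *lift* of a map $\mu:E\to\mathbb R^m_\ge$, where $E\subseteq\mathbb R$, is a $C^{k,\omega}$ curve $A:\mathbb R\to S^m$ with $\lambda\circ A=\mu$ on $E$.

A *model* is a real polynomial $T(t,z)$ that is monic of degree $m$ in $z$ and has degree at most $D$ in $t$. For $t\in\mathbb C$, let $\rho_T(t)$ be its unordered tuple of complex roots. Tuples are compared by the matching distance
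$$\operatorname{md}(a,b)=\min_{\sigma}\max_i|a_i-b_{\sigma(i)}|,$$
where $\sigma$ runs over permutations. On $\mathbb R^m_\ge$ this is the sup-norm distance. Finally, let
$$N=m+1+km(m+1)/2 .$$

**Theorem 1.1 (Eigenvalue curves).** *For a bounded map $\mu:\mathbb R\to\mathbb R^m_\ge$ the following are equivalent.*

(i) *$\mu$ has a lift.*

(ii) *$\mu=\lambda_p\circ x$ for a hyperbolic polynomial $p$ of degree $m$ on some $\mathbb R^n$ and a $C^{k,\omega}$ curve $x$ in $\mathbb R^n$.*

(iii) *For some $M$, the restriction of $\mu$ to any set of at most $N$ points has a lift of norm at most $M$.*

(iv) *For some $D$ and $M$, every $s\in\mathbb R$ has a model $T_s$ with $\operatorname{md}(\rho_{T_s}(t),\mu(t))\le M\varphi(|t-s|)$ for all $t\in[s-1,s+1]$.*

Clearly (i) implies (ii) and (iii). The other implications, with bounds, are in Theorems 6.1, 6.2 and 9.3. The last of these also covers the *graded* sets of Definition 9.1. Theorem 8.2 is an extension theorem for jets on arbitrary closed subsets of $\mathbb R$, and Theorem 7.1 makes the criterion explicit for $\beta$. All the results concern one real parameter.

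The diagonal matrix is of no use here. The eigenvalues $\pm\sqrt{t^2+\epsilon^2}$ belong to an affine curve, yet have second derivatives of size $1/\epsilon$. Nor can local lifts simply be aligned and patched. For example, $t^2+\epsilon^2$ and $(t+i\epsilon)^2$ are plane curves with the same norm, and no orthogonal map takes one to the other.

The closest earlier results assume regularity of the coefficients of $\prod_i(z-\mu_i(t))$. Bronshtein's theorem [3] gives Lipschitz roots; see the survey [19]. For polynomial coefficients, Hanselka [14] constructed a symmetric matrix polynomial with these roots. This extends the Helton–Vinnikov theorem [16], which settled the Lax conjecture [17] and treats (ii) along straight lines. For $m=2$, Bony [2] proved that a nonnegative $C^{2k}$ function on an interval is a sum of two squares of $C^k$ functions. Such hypotheses are far from necessary, because the characteristic polynomial of a $C^k$ curve is in general only $C^k$.

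For $m=1$, condition (iii) goes back to Whitney [23]. Finiteness principles were developed by Brudnyi and Shvartsman [4] and Fefferman [7], and for smooth selections from convex sets by Fefferman, Israel and Luli [8]. Our sets $\lambda^{-1}(\mu(t))$ are not convex.

The proof glues the local models into one branched covering of a complex strip and reads the lift off that covering. Section 3 combines the scaled trace form used in [14] with the factorization and reflection argument of [13]. Section 4 uses a stopping time of the kind familiar from the corona theorem [11], and Section 5 follows Dyn'kin's method of pseudoanalytic extension [6].

The letters $C,c$ denote positive constants depending only on $m$, $k$ and, where they occur, the parameters $D$, $c_0$, $\kappa$. They never depend on $\omega$. Subscripts such as $C_K$ record further dependence. The words "boundedly many" and the sign $\asymp$ refer to such constants. We write $\Delta(t,r)$ for an open disc and $y=\operatorname{Im}t$.

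## 2. The roots of a model.

Put $L=m^2$. The *gaps* of a tuple $\rho$ are the numbers $|\rho_i-\rho_j|$, listed as $\gamma_1\ge\dots\ge\gamma_L$. For a model $T$ write
$$\prod_{i,j}\big(w-\rho_i(t)+\rho_j(t)\big)=\sum_{l=0}^L\sigma_l(t)w^{L-l}.$$
The $\sigma_l$ are polynomials of bounded degree. Let $Z(T)$ be the set of zeros of those that do not vanish identically. It has boundedly many points. We use the same notation for a product of two models.

The formulae of Vieta and Jensen give $\prod_j\max(\tau,\gamma_j)\asymp\max_j|\sigma_j|\tau^{L-j}$ for $\tau>0$. Multiplying by $\tau^{l-L}$ and taking the infimum over $\tau$, we obtain the Newton polygon estimate
$$\gamma_1\cdots\gamma_l\asymp\max\Big\{|\sigma_l|,\ \max_{i<l<j}|\sigma_i|^{\frac{j-l}{j-i}}|\sigma_j|^{\frac{l-i}{j-i}}\Big\}. \tag{2.1}$$

A number $\eta>0$ *separates* a tuple if no gap lies in $[\eta/10,10\eta]$. The tuple then splits into *clusters* of diameter less than $\eta/10$, at mutual distances greater than $10\eta$. If a continuous function $\eta(t)$ separates $\rho_T(t)$ on an open set, then the clusters move continuously. Their arithmetic means are locally holomorphic by the residue theorem.

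**Lemma 2.1.** *Let $T$ be a model.*

(i) *Off $Z(T)$ the roots can locally be labelled holomorphically, and two of them agree either identically or nowhere.*

(ii) *Let the roots be labelled continuously along a path or closed disc $\Gamma$ that misses $Z(T)$, with $\operatorname{diam}\Gamma\le K\operatorname{dist}(\Gamma,Z(T))$. Then $\max_\Gamma|\rho_i-\rho_j|\le C_K\min_\Gamma|\rho_i-\rho_j|$.*

*Now let $\Delta$ be a disc whose concentric double misses $Z(T)$, and let $\delta>0$.*

(iii) *Some $\eta\in[\delta,C\delta]$ separates $\rho_T(t)$ for all $t\in\overline\Delta$.*

(iv) *If $\nu_1,\dots,\nu_m$ are continuous and $\operatorname{md}(\rho_T,\nu)\le\delta$ on $\Delta$, then after one relabelling $|\rho_i-\nu_i|\le C\delta$ on $\Delta$.*

*Proof.* (i) The number of zero gaps is constant off $Z(T)$. Hence a multiple root cannot split, and each root is locally the mean of a cluster.

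(ii) For $\zeta\in Z(T)$, the number $|t-\zeta|$ varies on $\Gamma$ by a factor of at most $1+K$. So every $|\sigma_l|$, and by (2.1) every $\gamma_l$, varies by a bounded factor. Thus $\log|\rho_i-\rho_j|$, unless identically $-\infty$, stays in a union of $L$ intervals of bounded length. Its range is connected, and the claim follows.

(iii) This follows from (ii) and the pigeonhole principle.

(iv) Take $\eta$ from (iii) and an optimal matching at the centre. By continuity, $\nu_i$ stays within $\delta$ of the cluster of $\rho_i$. □

**Lemma 2.2 (Propagation).** *Let $T,T'$ be models, let $r,\delta>0$ and $K\ge1$. Suppose that $|t_0-t_1|\le Kr$ and*
$$\operatorname{dist}(t_1,Z(TT'))\ge r/K,\qquad \operatorname{dist}(t_0,Z(T))\ge r/K .$$
*If $\operatorname{md}(\rho_T,\rho_{T'})\le\delta$ at $t_1$, then $\operatorname{md}(\rho_T,\rho_{T'})\le C_K\delta$ at $t_0$.*

*Proof.* Rescale so that $r=1$. Put closed discs of a small radius $c_K$ around the points of $Z(TT')$. Repeatedly replace two discs that meet by one that contains both and whose radius is the sum of theirs. We end with disjoint discs of total radius at most $1/(10K)$. They miss $t_1$, and they miss some circle $\Gamma$ centred at $t_0$ of radius at most $1/(2K)$.

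Join $t_1$ to any point of $\Gamma$ by a segment, with detours along the boundaries of the discs. Lemma 2.1(ii), applied to $TT'$, shows that $\operatorname{md}(\rho_T,\rho_{T'})\le\delta':=C_K\delta$ on $\Gamma$.

Choose $\eta\in[10m\delta',C\delta']$ that separates $\rho_T$ on the closed disc bounded by $\Gamma$. For $|w|=\eta$, the function
$$t\mapsto \frac{T'(t,\rho_i(t)+w)}{T(t,\rho_i(t)+w)}-1$$
is holomorphic on that disc. On $\Gamma$ its modulus is at most $(1+\frac1{9m})^m-1<1$, so the same holds at $t_0$. By Rouché's theorem, $T(t_0,\cdot)$ and $T'(t_0,\cdot)$ have equally many roots in $\Delta(\rho_i(t_0),\eta)$. Taking one $i$ from each cluster gives $\operatorname{md}\le2\eta$ at $t_0$. □

For $H\ge1$ let $\langle u\rangle_H=\min\{H,\max\{1,u\}\}$.

**Lemma 2.3 (Stable annuli).** *Let $s\in\mathbb R$, and suppose that the roots of $T$ satisfy $|\operatorname{Im}\rho_i(t)|\le\varphi(|t-s|)$ for $t\in[s-1,s+1]$. Given $H\ge1$, there are at most $C_H$ disjoint open intervals $I\subseteq(0,1)$, whose complement in $(0,1)$ has $dr/r$-measure at most $C_H$, such that on each annulus $\{t:|t-s|\in I\}$:*

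(i) *$\operatorname{dist}(t,Z(T))\ge|t-s|/2$;*

(ii) *each function $\langle\gamma_l(t)/\varphi(|t-s|)\rangle_H$ varies by a factor of at most $C$, where $C$ does not depend on $H$.*

*Proof.* Write $r=|t-s|$. To *cut* at $r_0$ means to delete the radii in $[r_0/K,Kr_0]$, for a sufficiently large constant $K\ge2$.

Cut at $|\zeta-s|$ for all $\zeta\in Z(T)$. Then (i) holds, and on each remaining annulus every $|\sigma_l|$ is comparable to a monomial in $r$. By (2.1), after boundedly many further cuts we have $\gamma_l\asymp a_lr^{\alpha_l}$, with $a_l\ge0$ and $L!\,\alpha_l\in\mathbb Z$. Cut also where two nonzero such functions with different exponents agree, so that they are far apart on what remains.

On a remaining annulus put $t=s+e^\tau$. The roots are holomorphic in a vertical strip of the $\tau$-plane. Let $w=\rho_i-\rho_j$ be a nonzero difference. By connectedness, $|w|\asymp ar^\alpha$ throughout the strip, for one of the above functions. The real part of $\log w-\alpha\tau$ therefore has bounded oscillation. After cutting at the ends of the annulus, the derivative of $\log w-\alpha\tau$ has modulus at most $1/(2L!)$.

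**Case 1.** Suppose $\alpha\notin\mathbb Z$. The arguments of $w$ at $\tau=\log r$ and at $\tau=\log r+i\pi$ differ by a number at distance at least $\pi/(2L!)$ from $\pi\mathbb Z$. Both points give real $t$, and at one of them $|w|\le C|\operatorname{Im}w|\le C\varphi(r)$. Hence $|w|\le C\varphi(r)$ throughout.

**Case 2.** Suppose $\alpha\in\mathbb Z$. Then $ar^\alpha/\varphi(r)$ is monotone by (1.1). Cut where it passes each power of $2$ in $[1,2H]$.

In both cases $\langle|w|/\varphi(r)\rangle_H$ now varies by a factor independent of $H$. Ordering the gaps preserves this property. □

## 3. Matrices from branched coverings.

Let $\Omega=\{0<y<1\}$. By a *covering* we mean a proper holomorphic map $\pi:X\to\Omega$ of degree $m$, where the Riemann surface $X$ may be disconnected. Fibres are counted with multiplicity. The covering is *sparse* if its set $\mathcal B\subset\Omega$ of branch points satisfies the Carleson condition
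$$\sum_{b\in\mathcal B,\ |b-s|\le r}\operatorname{Im}b\le Cr\qquad(s\in\mathbb R,\ r>0). \tag{3.1}$$

We use three classical facts. On a noncompact Riemann surface every holomorphic vector bundle is trivial, and every divisor is principal [9, §§26, 30]. A smooth positive definite matrix function on the unit circle equals $W^*W$, where $W$ is holomorphic in the disc and is continuous and invertible on its closure [12].

**Proposition 3.1.** *Let $\pi$ be a sparse covering. To every function $f$ on $\pi^{-1}(G)$, with $G\subseteq\Omega$ open, one can assign a complex symmetric $m\times m$ matrix function $[f]$ on $G\setminus\mathcal B$ with the following properties.*

(i) *The matrix $[f](t)$ depends linearly on the values of $f$ on $\pi^{-1}(t)$, and these values are its eigenvalues.*

(ii) *If $f$ is holomorphic, then $[f]$ extends holomorphically to $G$. If moreover $\Delta=\Delta(t,\epsilon y)\subseteq G$, then $\|[f](t)\|\le C_\epsilon\sup_{\pi^{-1}(\Delta)}|f|$.*

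(iii) *For almost every $s\in\mathbb R$ the following holds. If the values of $f$ over $s+iy$ stay bounded and their imaginary parts tend to $0$ as $y\downarrow0$, then $\operatorname{Im}[f](s+iy)\to0$ entrywise.*

*Proof.* Near a point of ramification index $e$, the covering is $t-b=u^e$, and $1,u,\dots,u^{e-1}$ is a basis of the holomorphic germs in $u$ over those in $t$. So $\pi_*\mathcal O_X$ is a vector bundle of rank $m$. Let $v_1,\dots,v_m$ be a global basis. Choose a holomorphic function $q$ on $X$ that vanishes to order exactly $e-1$ at each point of index $e$.

For $t\notin\mathcal B$ with fibre $\xi_1,\dots,\xi_m$, put
$$V(t)=\big(v_j(\xi_i)/\sqrt{q(\xi_i)}\big)_{i,j}.$$
This matrix is defined up to a signed permutation of its rows, which affects nothing below.

If $f$ is holomorphic, then so is $V^T\operatorname{Diag}(f(\xi_i))V$, even at $\mathcal B$. Indeed, its entries are the fibre sums of $fv_iv_j/q$, and the fibre sums of $u^{-1},\dots,u^{1-e}$ vanish. Moreover,
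$$\det V^TV=\det(v_j(\xi_i))^2\Big/\prod_i q(\xi_i)$$
has no zeros, because numerator and denominator both vanish to order $\sum(e-1)$.

Exhaust $\Omega$ by images $\Omega_n$ of concentric discs under a conformal map, with $\partial\Omega_n\cap\mathcal B=\emptyset$. Factor $V^*V=W^*W$ on $\partial\Omega_n$. Then $U_n=VW^{-1}$ is unitary on $\partial\Omega_n$. The matrix $Y=U_n^TU_n$ and its inverse are holomorphic in $\Omega_n$ and unitary on the boundary. By the maximum principle $Y$ is unitary everywhere, and hence constant. A symmetric unitary matrix has a symmetric unitary square root, so after replacing $U_n$ by $U_nY^{-1/2}$ we have $U_n^TU_n=I$.

By (3.1), there is a Blaschke product $B$ of the upper half-plane with simple zeros at $\mathcal B$. The function $|B|\,\|U_n\|^2$ is subharmonic on $\Omega_n\setminus\mathcal B$. It tends to $0$ at each $b\in\mathcal B\cap\Omega_n$, since $\|V\|^2=O(|t-b|^{-1+1/m})$. So it is at most $1$.

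The holomorphic matrices $V^{-1}U_n$ are therefore locally uniformly bounded off $\mathcal B$, and also near $\mathcal B$ by the maximum principle. A subsequence converges to a holomorphic matrix $R$. For $U=VR$ we obtain
$$U^TU=I,\qquad\|U\|^2\le1/|B| . \tag{3.2}$$
Define $[f]=U^T\operatorname{Diag}(f(\xi_i))\,U$. This gives (i) and the first claim of (ii).

If $\operatorname{dist}(t,\mathcal B)\ge\delta y$, then summing (3.1) over dyadic annuli yields
$$-\log|B(t)|^2\le\sum_{b\in\mathcal B}\frac{4y\operatorname{Im}b}{|t-b|^2}\le C_\delta .$$
By (3.1) again, any disc $\Delta(t,y/2)$ contains boundedly many branch points. So $\Delta(t,\epsilon y)$ contains a concentric circle on which $|B|\ge c_\epsilon$. Now (3.2) and the maximum principle give the estimate in (ii).

Finally, $|B(s+iy)|\to1$ for almost every $s$ [11]. The identity $U^TU=I$ gives $\operatorname{Re}(U^*U)=I+2(\operatorname{Im}U)^T\operatorname{Im}U$. Hence $\operatorname{Im}U\to0$ above such $s$, by (3.2), and (iii) follows. □

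**Lemma 3.2 (Reflection).** *Let $G\subseteq\mathbb C$ be open and symmetric about $\mathbb R$. Let $F$ be a bounded $C^1$ matrix function on $G\cap\{y>0\}$, with $\bar\partial F$ bounded and $\operatorname{Im}F(s+iy)\to0$ for almost every $s\in G\cap\mathbb R$. Then the rule $F(\bar t)=\overline{F(t)}$ extends $F$ continuously to $G$, and the distributional derivative $\bar\partial F$ is the pointwise one. In particular, the extension is holomorphic if $F$ is.*

*Proof.* Apply Green's formula with a test function on $G\cap\{|y|>\epsilon\}$. The two boundary terms cancel as $\epsilon\to0$, by dominated convergence. Thus $\bar\partial F$ is a bounded function. Locally, $F$ is then the sum of a holomorphic function and the Cauchy transform of a bounded function, and both are continuous. □

## 4. Gluing the models.

**Definition 4.1.** *A family of models $T_s$, $s\in\mathbb R$, with root tuples $\rho_s$, is* compatible *if the following hold for a constant $c_0>0$.*

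(a) *For $t\in[s-1,s+1]$, every root $z$ of $T_s(t,\cdot)$ satisfies $|z|\le1$ and $|\operatorname{Im}z|\le\varphi(|t-s|)$.*

(b) *If $0<|s-s'|\le r\le1$, then $\operatorname{md}(\rho_s,\rho_{s'})\le\varphi(r)$ on some subinterval of $[s-r,s+r]$ of length $c_0r$.*

By (a), the coefficients of $T_s$ in powers of $t-s$ and $z$ are bounded. So on $\Delta(s,K)$ the roots are bounded by $C_K$, and the Hölder continuity of roots [20, §1.3] gives
$$\operatorname{md}(\rho_s(t),\rho_s(t'))\le C_K|t-t'|^{1/m}. \tag{4.1}$$
We also have, for $0<r\le2$,
$$\operatorname{md}(\rho_s(t),\rho_{s'}(t))\le C_K\varphi(r)\quad\text{if }\ |t-s|,|t-s'|\le Kr\ \text{ and }\ \operatorname{dist}(t,Z(T_s))\ge r/K. \tag{4.2}$$
If $2Kr>1$, this holds because the roots are bounded. Otherwise apply (b) at the scale $2Kr$, choose $t_1$ in the resulting interval away from $Z(T_sT_{s'})$, and use Lemma 2.2. Observe that (4.2) needs (a) and (b) only for the pair $s,s'$.

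**Proposition 4.2.** *For every compatible family there is a sparse covering $\pi:X\to\Omega$ with the following property. For each $u\in\Omega$ with $\operatorname{Im}u\le3/4$ there is a holomorphic function $f_u$ over the disc $\Delta_u=\Delta(u,c\operatorname{Im}u)$ such that:*

(i) *$|f_u-f_{u'}|\le C\varphi(y)$ over $\Delta_u\cap\Delta_{u'}$;*

(ii) *for each $t\in\Delta_u$ there is a real $s$ with $|t-s|\le Cy$ and $\operatorname{md}\big(f_u(\pi^{-1}(t)),\rho_s(t)\big)\le C\varphi(y)$.*

*Proof.* For a half-open dyadic interval $I_Q$ of length $\ell_Q\le1/2$, define the *box* $Q=\overline{I_Q}\times[\ell_Q,2\ell_Q]$. Its *parent* is the box over the dyadic parent of $I_Q$, if that box exists. Let $Q^*$ be the concentric open square of side $3\ell_Q/2$. Write $T_Q$ and $\rho_Q$ for the model and roots that belong to the midpoint of $I_Q$. Three large constants $n,\Lambda,\Theta$ will be chosen, in this order.

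**Step 1. Cells.** Let $Z=\bigcup_Q(Z(T_Q)\cap Q^*)$. Each $Q^*$ contains boundedly many points of $Z$. Divide each box into $n^2$ equal closed squares, called *cells*. *Mark* a cell if it contains a point $t$ for which $\Delta(t,20y/n)$ meets $Z$.

The number of marked cells in a box is bounded independently of large $n$. So we can fix $n\ge1000$ such that each component of the union of the marked cells lies within $\ell_Q/100$ of any box $Q$ that it meets. Assign all cells of a component to one such box, and assign each unmarked cell to its own box. If $t$ lies in a cell assigned to $Q$, then $\Delta(t,20y/n)\subseteq Q^*$.

The corners of the cells are the *vertices*, and they divide the sides of the cells into *edges*. An edge is *active* if its two cells are assigned to different boxes $Q,Q'$. At least one of these cells is then unmarked. Take an endpoint $v$ of the edge and put $\Delta=\Delta(v,10\operatorname{Im}v/n)$. The double of $\Delta$ misses $Z(T_Q)\cup Z(T_{Q'})$, so (4.2) gives a constant $C_1$ with
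$$\operatorname{md}(\rho_Q,\rho_{Q'})\le C_1\varphi(y)\quad\text{on }\Delta. \tag{4.3}$$
The disc $\Delta$ contains every cell that contains an endpoint of the edge.

**Step 2. Trees.** Say that $\theta$ *fits $Q$ with margin $K$* if, for all $t\in Q^*$, no gap of $\rho_Q(t)$ lies in $[\theta\varphi(y)/K,\ K\theta\varphi(y)]$. We go through the boxes from large to small.

If the parent of $Q$ has a *threshold*, and that threshold fits $Q$ with margin $10$, then $Q$ inherits it and joins the *tree* of its parent. Otherwise $Q$ is the *top* of a new tree. It then receives a threshold $\theta\in[2\Lambda,\Theta]$ that fits it with margin $\Lambda$, if there is one. A top without a threshold is alone in its tree.

We claim that, for suitable $\Lambda\ge C_1$ and $\Theta$,
$$\text{each }s\in\mathbb R\text{ lies in }I_R\text{ for boundedly many tops }R. \tag{4.4}$$
Apply Lemma 2.3 to $T_s$ with $H=2\Lambda\Theta$. If $s\in I_Q$ and $t\in Q^*$, then $\ell_Q/2\le y\le|t-s|\le3\ell_Q$. For all but $C_H$ of these boxes, $[\ell_Q/2,3\ell_Q]$ lies in one of the intervals of the lemma. The boxes that belong to one interval form a chain of consecutive generations.

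On such a chain, (4.2) shows that the ordered gaps of $\rho_Q(t)$ and $\rho_s(t)$ differ by at most $C\varphi(y)$. Hence, for each $l$, the number $\langle\gamma_l/\varphi(y)\rangle_H$ computed from $\rho_Q(t)$ varies by a factor of at most $C_2$, as $Q$ runs through the chain and $t$ through $Q^*$. The constant $C_2$ is independent of $\Lambda$ and $\Theta$.

Fix $\Lambda>\max\{C_1,10C_2\}$. By the pigeonhole principle, we can fix $\Theta$ so large that in any such chain every top receives a threshold. Since $[\theta/\Lambda,\Lambda\theta]\subset(1,H)$, a threshold that fits one box of the chain with margin $\Lambda$ fits all of them with margin $10$. So each chain contains at most one top, which proves (4.4).

**Step 3. The covering.** We define a local covering $X_Q\to Q^*$ and a holomorphic function $\nu_Q$ on it.

If $Q$ has a threshold $\theta$, then $\theta\varphi(y)$ separates $\rho_Q$ on the simply connected set $Q^*$. Let $X_Q$ consist of $m$ copies of $Q^*$, labelled by pairs $(\mathcal C,j)$, where $\mathcal C$ is a cluster and $1\le j\le|\mathcal C|$. On such a copy, let $\nu_Q$ be the mean of $\mathcal C$.

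If $Q$ has no threshold, let $X_Q$ be the Riemann surface of $T_Q(t,z)=0$ over $Q^*$, with repeated factors giving repeated components, and let $\nu_Q=z$. This covering is unbranched off $Z(T_Q)$.

In both cases the values of $\nu_Q$ over $t$ are within $C\varphi(y)$ of $\rho_Q(t)$ in the matching distance.

For each active edge we now pair the sheets of $X_Q$ and $X_{Q'}$ over its disc $\Delta$, so that on paired sheets
$$|\nu_Q-\nu_{Q'}|\le C\varphi(y)\quad\text{on }\Delta. \tag{4.5}$$
This is possible by (4.3) and Lemma 2.1(iv).

If $Q,Q'$ lie in the same tree, with threshold $\theta$, we make a specific choice. The number $\eta=\theta\varphi(y)$ separates both tuples, and their matching distance is at most $\eta/2$. So each cluster $\mathcal C$ of $\rho_Q$ corresponds to a unique cluster $\mathcal C'$ of $\rho_{Q'}$ of the same size, with mean within $\eta/2$ of that of $\mathcal C$. We pair $(\mathcal C,j)$ with $(\mathcal C',j)$. Distinct clusters of one tuple have means more than $9\eta$ apart. Hence a closed chain of at most four such pairings is the identity.

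Over each cell assigned to $Q$, take the corresponding part of $X_Q$. Glue these parts by the identity along inactive edges and by the pairings along active edges. This defines a branched covering away from the endpoints of the active edges. It extends over those points by filling in punctures [9, §8]. Call the result $\pi:X\to\Omega$, and let $\nu$ be the function equal to $\nu_Q$ over the interior of each cell assigned to $Q$.

**Step 4. The functions $f_u$.** For a vertex $v\in\Omega$, let $G_v$ be the interior of the union of the cells containing $v$. If no active edge ends at $v$, then $\nu$ extends holomorphically over $G_v$.

Otherwise, each component of $\pi^{-1}(G_v)$ consists of at most $4m$ pieces of sheets. Each of these sheets carries a function holomorphic on all of $G_v$. By (4.5), the functions on adjacent pieces differ by at most $C\varphi(y)$ on $G_v$. Choose one of them for each component and compose it with $\pi$.

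In either case we obtain a holomorphic function on $\pi^{-1}(G_v)$ within $C\varphi(y)$ of $\nu$. For small $c$, each $\Delta_u$ lies in some $G_v$, and we let $f_u$ be the restriction of this function. Properties (i) and (ii) follow.

**Step 5. Sparseness.** Every branch point is a vertex or a point of $Z$, so each box contains boundedly many. We claim that for each $b\in\mathcal B$ there are a top $R$ and an endpoint $a$ of $I_R$ with
$$|b-a|\le C\operatorname{Im}b,\qquad \operatorname{Im}b\le C\ell_R. \tag{4.6}$$
If $b$ is a branch point of some $X_Q$, then $Q$ is itself a top and we take $R=Q$.

Otherwise $b$ is a vertex with nontrivial monodromy. By Step 3, two cells at $b$ are assigned to boxes $Q,Q'$ in different trees. Let their tops be $R,R'$, with $\ell_R\le\ell_{R'}$. If $I_{Q'}\subseteq I_R$, then $I_{Q'}\subseteq I_R\subseteq I_{R'}$, which would put $R$ in the tree of $R'$. So $I_{Q'}\not\subseteq I_R$, while $I_Q\subseteq I_R$. An endpoint of $I_R$ therefore lies in the closed convex hull of $I_Q\cup I_{Q'}$, and (4.6) follows.

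For a fixed real $a$, the branch points with $|b-a|\le C\operatorname{Im}b$ and $\operatorname{Im}b\le h$ have total height at most $Ch$. Now consider the sum in (3.1). The relevant tops with $\ell_R\le r$ have their intervals within $Cr$ of $s$. By (4.4) they contribute at most $C\sum\ell_R\le Cr$. The tops with $\ell_R>r$ have boundedly many distinct endpoints within $Cr$ of $s$, and each endpoint contributes at most $Cr$. This proves (3.1). □

## 5. Smoothness of the lift.

**Theorem 5.1.** *For every compatible family, the map $s\mapsto\rho_s(s)$, arranged in nonincreasing order, has a lift of norm at most $C$.*

*Proof.* Take the covering of Proposition 4.2. On $\{0<y<1/2\}$ choose a smooth partition of unity $\{\chi_u\}$, indexed by a discrete set of centres. We require that the supports have bounded overlap, that $\chi_u$ be supported in the concentric half of $\Delta_u$, and that $|\nabla\chi_u|\le C/y$. Put
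$$f=\sum_u(\chi_u\circ\pi)f_u,\qquad F=[f]=\sum_u\chi_u[f_u].$$
By Proposition 3.1(ii), $F$ is smooth and $\|F\|\le C$. On the support of $\chi_{u_0}$ we have $\bar\partial F=\sum_u\bar\partial\chi_u\,[f_u-f_{u_0}]$, so
$$\|\bar\partial F\|\le C\varphi(y)/y. \tag{5.1}$$
The right-hand side is nondecreasing in $y$, because $k\ge1$.

By Proposition 4.2, Definition 4.1(b) and (4.1), the values of $f$ over $s+iy$ tend to the real tuple $\rho_s(s)$ as $y\downarrow0$. Proposition 3.1(iii) and Lemma 3.2 now extend $F$ continuously to $\{|y|<1/2\}$. Its restriction $A$ to $\mathbb R$ is real and symmetric, and $A(s)$ has eigenvalues $\rho_s(s)$. It remains to bound $\|A\|_{k,\omega}$.

Fix $s\in\mathbb R$. For $j\ge0$ and $0<r\le1/4$ put
$$F_j(r)=\frac1{2\pi i}\oint_{|t-s|=r}\frac{F(t)\,dt}{(t-s)^{j+1}} .$$
We claim that, with $C$ independent of $j$,
$$\|F_j(r)-F_j(r')\|\le C\max\{\varphi(r)/r^j,\ \varphi(r')/r'^{\,j}\}. \tag{5.2}$$

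Apply Lemma 2.3 to $T_s$, and intersect the annuli with $\Delta(s,1/2)$. On the upper half of an annulus, Proposition 4.2 and (4.2) give
$$\operatorname{md}\big(f(\pi^{-1}(t)),\rho_s(t)\big)\le C_3\varphi(|t-s|),$$
with $C_3\ge20$ independent of $H$. If $H$ is a large enough constant, then for each annulus there is $\theta\in[C_3,H/20]$ such that $\theta\varphi(|t-s|)$ separates $\rho_s(t)$ throughout that annulus.

For $\xi$ over its upper half, let $\psi(\xi)$ be the mean of the cluster of $\rho_s(\pi(\xi))$ nearest to $f(\xi)$. Since $f$ is continuous, $\psi$ is holomorphic, and $|\psi-f|\le C\varphi(|t-s|)$. For real $t$, conjugate roots lie in the same cluster by Definition 4.1(a), so the means are real.

Shrink the annulus by a factor of $2$ at each end. On the upper half of what remains, Proposition 3.1(ii) gives
$$\|[\psi]-F\|=\Big\|\sum_u\chi_u[\psi-f_u]\Big\|\le C\varphi(|t-s|).$$
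By Proposition 3.1(iii) and Lemma 3.2, $[\psi]$ extends holomorphically to the whole smaller annulus, with the same estimate. Its Laurent coefficients do not depend on the radius. So (5.2) holds when $r$ and $r'$ belong to the same smaller annulus.

The other radii form boundedly many intervals of bounded $dr/r$-measure. On these, Green's formula and (5.1) give
$$\|F_j(r)-F_j(r')\|\le C\Big|\int_{r'}^r\frac{\varphi(\tau)}{\tau^j}\,\frac{d\tau}\tau\Big| .$$
Since $\varphi(r)/r^j$ is monotone, adding boundedly many estimates proves (5.2).

For $j\le k$, it follows from (5.2) and (1.1) that the limit $F_j(0)$ exists, that $\|F_j(0)\|\le C$, and that $\|F_j(r)-F_j(0)\|\le C\varphi(r)/r^j$. For $j>k$, comparison with $r'=1/4$ gives $\|F_j(r)\|\le C\varphi(r)/r^j$.

For $|t-s|=r/2$, the Cauchy–Pompeiu formula on $\Delta(s,r)$ and (5.1) give
$$F(t)=\sum_{j\ge0}F_j(r)(t-s)^j+O(\varphi(r)).$$
So the polynomial $P_s(t)=\sum_{j\le k}F_j(0)(t-s)^j$ satisfies
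$$\|A(t)-P_s(t)\|\le C\varphi(|t-s|)\qquad(|t-s|\le1/8).$$
If $h=|s-s'|\le1/8$, then $\|P_s-P_{s'}\|\le C\varphi(h)$ between $s$ and $s'$. By Markov's inequality, $\|(P_s-P_{s'})^{(j)}(s')\|\le C\varphi(h)/h^j$. These are Whitney's conditions [22]. They give $A^{(j)}(s)=P_s^{(j)}(s)$ for $j\le k$, and $\|A\|_{k,\omega}\le C$. □

## 6. The pointwise criterion and hyperbolic polynomials.

**Theorem 6.1 (Pointwise criterion).** *Let $\mu:\mathbb R\to\mathbb R^m_\ge$ satisfy $\|\mu(t)\|_\infty\le M$ for all $t$. Suppose that every $s\in\mathbb R$ has a model $T_s$ with*
$$\operatorname{md}(\rho_{T_s}(t),\mu(t))\le M\varphi(|t-s|)\qquad(t\in[s-1,s+1]).$$
*Then $\mu$ has a lift of norm at most $CM$, where $C$ depends only on $m,k,D$.*

*Proof.* Rescale $z$ so that $M=1/2$. Condition (a) of Definition 4.1 is then clear. Condition (b) holds on $[s-r,s+r]\cap[s'-r,s'+r]$, which has length at least $r$. Since $\rho_s(s)=\mu(s)$, Theorem 5.1 applies. □

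The models need not have real roots, and no relation between different models is assumed.

For a hyperbolic polynomial $p$, Gårding's monotonicity theorem [10], [15] says that no $\lambda_{p,i}$ decreases when a vector with nonnegative roots is added to its argument. Since $\lambda_p(v+\tau d)=\lambda_p(v)+\tau(1,\dots,1)$, this gives Weyl's inequality
$$\|\lambda_p(v)-\lambda_p(v')\|_\infty\le\|\lambda_p(v-v')\|_\infty. \tag{6.1}$$

**Theorem 6.2 (Determinantal representation along curves).** *Let $p$ be hyperbolic of degree $m$ in the direction $d$, and give $\mathbb R^n$ a norm with $\|\lambda_p(v)\|_\infty\le\|v\|$. For every $C^{k,\omega}$ curve $x$ in $\mathbb R^n$ there is a curve $A$ in $S^m$ with*
$$p(zd-x(t))=p(d)\det(zI-A(t)),\qquad\|A\|_{k,\omega}\le C\|x\|_{k,\omega}.$$
*The constant depends only on $m$ and $k$. If $x$ is merely $C^k$ on a compact interval, the identity holds there with a $C^k$ curve $A$.*

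*Proof.* The polynomial $T_s(t,z)=p(zd-J_sx(t))/p(d)$ is a model with $D=mk$. By (6.1), Theorem 6.1 applies to $\mu=\lambda_p\circ x$ with $M=\|x\|_{k,\omega}$. A $C^k$ curve on a compact interval has a compactly supported $C^k$ extension, and that extension is of class $C^{k,\omega}$ for some $\omega$. □

For example, every $C^{k,\omega}$ curve of complex Hermitian matrices has the same eigenvalues as a $C^{k,\omega}$ curve of real symmetric matrices of the same size.

## 7. The Lorentz cone.

A curve $(\mu_1,\mu_2)$ in $\mathbb R^2_\ge$ equals $\beta(x,\tau)$ exactly when $\tau=(\mu_1+\mu_2)/\sqrt2$ and $\|x\|^2=(\mu_1-\mu_2)^2/2$. The next theorem therefore describes the images of $C^{k,\omega}$ curves under $\beta$, for every $n\ge2$.

**Theorem 7.1.** *For $g:\mathbb R\to[0,\infty)$ the following are equivalent.*

(i) *$g=\|x\|^2$ for a $C^{k,\omega}$ curve $x$ in a real Hilbert space.*

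(ii) *$g=x_1^2+x_2^2$ for two real $C^{k,\omega}$ functions $x_1,x_2$.*

(iii) *For some $M\ge0$ we have $g\le M^2$ and, for all real $s$ and all distinct real $t_0,\dots,t_{2k+1}$,*
$$\Big|\sum_i\frac{g(t_i)}{\prod_{j\ne i}(t_i-t_j)}\Big|\le\sum_i\frac{\delta_i\big(2\sqrt{g(t_i)}+\delta_i\big)}{\prod_{j\ne i}|t_i-t_j|},\qquad\delta_i=M\varphi(|t_i-s|).$$

*The infimal norms in* (i) *and* (ii) *and the least $M$ in* (iii) *agree up to factors depending only on $k$.*

*Proof.* Clearly (ii) implies (i). Fix $s$, and put $\delta=M\varphi(|t-s|)$. Let $K_t$ be the closed convex set of real polynomials $q$ of degree at most $2k$ with
$$|g(t)-q(t)|\le\delta\big(2\sqrt{g(t)}+\delta\big).$$
Values at $2k+2$ points come from a polynomial of degree at most $2k$ exactly when their divided difference vanishes. So the inequality in (iii) says that $K_{t_0}\cap\dots\cap K_{t_{2k+1}}\neq\emptyset$.

If (i) holds and $M=\|x\|_{k,\omega}$, then $\|J_sx\|^2$ lies in every $K_t$. This gives (iii).

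Assume (iii). Any $2k+1$ of the sets $K_t$ have compact intersection, so Helly's theorem gives a polynomial $q_s$ in all of them. Let $w^2=q_s(t)$ with $\operatorname{Re}w\ge0$, and put $\epsilon=|w-\sqrt{g(t)}|$. Then
$$\epsilon\max\{\epsilon,\sqrt{g(t)}\}\le|q_s(t)-g(t)|\le\delta\big(2\sqrt{g(t)}+\delta\big),$$
so $\epsilon\le3\delta$. Apply Theorem 6.1 to $\mu=(\sqrt g,-\sqrt g)$ and $T_s=z^2-q_s(t)$. The lift has trace zero, so it has the form $\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}$, and $x_1^2+x_2^2=g$. □

If $g\ge0$ is $C^{2k}$ with compact support, then (iii) holds for some $\omega$: take for $q_s$ the Taylor polynomial of order $2k$. This recovers Bony's theorem [2] for such $g$.

**Note 7.2.** *Theorems 6.1 and 6.2 fail with three parameters.* If $(\|x\|,-\|x\|)$, for $x$ near $0$ in $\mathbb R^3$, were the eigenvalues of a $C^1$ map into $S^2$, its derivative at $0$ would embed $\mathbb R^3$ in the plane of traceless matrices.

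## 8. Extension from closed sets.

A *jet* is an $S^m$-valued polynomial of degree at most $k$. Its characteristic polynomial is a model with $D=mk$. In this section $E\subseteq\mathbb R$ is closed and nonempty.

**Lemma 8.1.** *Let $A_s$, $s\in E$, be jets whose characteristic polynomials $T_s$ satisfy Definition 4.1 for $s,s'\in E$. Then there is a curve $A$ with $\|A\|_{k,\omega}\le C$ such that every $t\in\mathbb R$ has a point $\hat t\in E$ with*
$$|t-\hat t|\le2\operatorname{dist}(t,E),\qquad\|\lambda(A(t))-\lambda(A_{\hat t}(t))\|_\infty\le C\varphi(|t-\hat t|).$$

*Proof.* For $s\in E$ put $\hat s=s$. We define $A_s$ and $\hat s$ on each component of $\mathbb R\setminus E$.

**Long components.** Suppose the component has length greater than $1$. Fix a smooth function $\chi$ supported in $(-1/2,1/2)$ and equal to $1$ near $0$. Put $G(t)=\sum_a\chi(t-a)A_a(t)$, summed over the finite endpoints $a$. Let $A_s=J_sG$, and let $\hat s$ be a nearest endpoint.

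**Short components.** Suppose the component is $(a,b)$, with $h=b-a\le1$. Fix a semialgebraic choice of orthogonal matrices $O(Y)$ with $Y=O(Y)\operatorname{Diag}\lambda(Y)\,O(Y)^T$. Put
$$P=O(A_a)\operatorname{Diag}\big(\lambda(A_b)-\lambda(A_a)\big)\,O(A_a)^T,$$
so that $\lambda(A_a+P)=\lambda(A_b)$. By (4.2), $\|P\|\le C\varphi(h)$ on an interval of length $ch$ in the middle third of $(a,b)$.

The matrix $P(t)$ is a semialgebraic function of $t$ and the coefficients of $A_a,A_b$. By smooth cell decomposition [5], the interval splits into boundedly many pieces on which the entries of $P$ are $C^{k+1}$ and have monotone derivatives up to order $k+1$. On the middle third of the longest piece, repeated use of the mean value theorem gives $\|P^{(j)}\|\le C\varphi(h)/h^j$ for $j\le k+1$.

Take a cutoff $\chi$ supported there, equal to $1$ on an interval $[u-c_1h,u+c_1h]$, and with $|\chi^{(j)}|\le Ch^{-j}$ for $j\le k+1$. Concavity of $\omega$ gives $\|\chi P\|_{k,\omega}\le C$. For $a<s\le u$, put $A_s=J_s(A_a+\chi P)$ and $\hat s=a$. For $u<s<b$, put $A_s=A_b$ and $\hat s=b$.

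In all cases $A_s$ and $A_{\hat s}$ are the Taylor polynomials, at $s$ and $\hat s$, of one curve whose $k$th derivative has modulus of continuity $C\omega$. Hence
$$\|A_s(t)-A_{\hat s}(t)\|\le C\varphi(|t-s|+|t-\hat s|). \tag{8.1}$$
Also, $\|A_s(t)\|\le C$ for $|t-s|\le1$. We check Definition 4.1(b), up to constants, for $s<s'$.

**Case 1.** Both points lie in one long component, or in the same one of the two parts of a short component. Then $A_s$ and $A_{s'}$ are Taylor polynomials of one curve, and Weyl's inequality applies.

**Case 2.** We have $s\le u<s'$ in a short component, and $r\le c_1h$. Then both spectra are within $C\varphi(r)$ of $\lambda(A_b)$ on $[u-r,u+r]\cap[s-r,s+r]$.

**Case 3.** In the remaining situations, $s$ and $s'$ are within $Cr$ of $E$. Choose a subinterval of $[s-r,s+r]$ of length $cr$, at distance at least $cr$ from $Z(T_{\hat s})$. Apply (4.2) to $\hat s,\hat s'$ on it, and then use (8.1).

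After the jets are divided by a constant, the family is therefore compatible. Theorem 5.1 gives $A$ with $\lambda(A(s))=\lambda(A_s(s))$ for all $s$. Now use (8.1) with $t=s$. □

**Theorem 8.2 (Whitney extension for eigenvalues).** *Let $A_s$, $s\in E$, be jets. Suppose that*
$$\|A_s(t)\|\le M,\qquad\|\lambda(A_s(t))-\lambda(A_{s'}(t))\|_\infty\le M\varphi(|t-s|+|t-s'|)$$
*whenever $s,s'\in E$ and the real number $t$ is within $1$ of both. Then there is a curve $A:\mathbb R\to S^m$ with $\|A\|_{k,\omega}\le CM$ and*
$$\|\lambda(A(t))-\lambda(A_s(t))\|_\infty\le CM\varphi(|t-s|)\qquad(s\in E,\ |t-s|\le1).$$
*The constant depends only on $m$ and $k$. Conversely, the Taylor polynomials of any $C^{k,\omega}$ curve $A$ satisfy the hypothesis with $M=2\|A\|_{k,\omega}$.*

*Proof.* After division by $CM$, the jets satisfy the hypothesis of Lemma 8.1 with $c_0=1$. If $|t-s|\le1/2$, then $|t-\hat t|\le2|t-s|\le1$, and we compare $A(t)$ with $A_s(t)$ through $A_{\hat t}(t)$. If $|t-s|>1/2$, boundedness suffices. The converse follows from Taylor's formula and Weyl's inequality. □

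## 9. The finiteness principle.

**Definition 9.1.** *Let $0<\kappa\le1$. A nonempty closed set $E\subseteq\mathbb R$ is* $\kappa$-graded *if, for all $s\in E$ and $0<r\le1$, the set $E\cap[s-r,s+r]$ either equals $\{s\}$ or contains a point at distance at least $\kappa r$ from $s$.*

The line, closed intervals of length at least $1$, and the grids $h\mathbb Z$ and $\{0,\frac1n,\dots,1\}$ are $\frac12$-graded. The middle-thirds Cantor set is $\frac16$-graded.

The next lemma replaces the nonconvex constraint on a matrix by a convex constraint on its characteristic polynomial.

**Lemma 9.2.** *Let $q$ be a monic polynomial of degree $m$ with root tuple $\rho$, let $a\in\mathbb C^m$ and $\delta>0$. Consider the inequality*
$$|q(z)|\le K\prod_i(|z-a_i|+\delta)\qquad(z\in\mathbb C). \tag{9.1}$$
*If $\operatorname{md}(\rho,a)\le\delta$, then* (9.1) *holds with $K=1$. Conversely,* (9.1) *implies $\operatorname{md}(\rho,a)\le C_K\delta$.*

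*Proof.* The first claim is the triangle inequality. For the second, let $G=\bigcup_i\Delta(a_i,\delta)$. The function $h=q/\prod_i(z-a_i)$ is bounded by $2^mK$ off $G$, and $h(\infty)=1$. Cauchy's formula on $\partial G$ gives
$$|h(z)-1|\le 2^mKm\delta/\operatorname{dist}(z,G).$$
So $|h-1|<1$ outside $\bigcup_i\Delta(a_i,C_K\delta)$. Apply Rouché's theorem to each component of this union. □

**Theorem 9.3 (Finiteness principle).** *Let $E$ be $\kappa$-graded and let $\mu:E\to\mathbb R^m_\ge$. Suppose that the restriction of $\mu$ to every subset of at most $N$ points has a lift of norm at most $M$. Then $\mu$ has a lift of norm at most $CM$, where $C$ depends only on $m,k,\kappa$.*

*Proof.* Assume $M=1$, so that $\|\mu(t)\|_\infty\le1$. Let $\mathcal V$ be the space of real polynomials $\sum_{j=0}^ma_j(t)z^{m-j}$ with $\deg a_j\le jk$. It has dimension $N$ and contains the characteristic polynomial of every jet.

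Fix $s\in E$ and $\epsilon>0$. Consider the linear functionals on $\mathcal V$ given by
$$T\mapsto\frac{\operatorname{Re}\,\zeta\,T(t,z)}{\prod_i\big(|z-\mu_i(t)|+\varphi(|t-s|)+\epsilon\big)},\qquad t\in E\cap[s-1,s+1],\ \ z\in\mathbb C,\ \ |\zeta|=1 .$$
They form a bounded set. Among them choose a basis of their span whose volume is at least half the supremum of such volumes. By Cramer's rule, every functional in the set is a combination of the chosen ones with coefficients of modulus at most $2$.

The chosen functionals involve at most $N$ points $t$. Take a lift of norm at most $1$ on these points, and let $A_s$ be its Taylor polynomial at $s$. By Weyl's inequality and Lemma 9.2, the chosen functionals have modulus at most $1$ on $T_s=\det(zI-A_s(t))$. So all the functionals have modulus at most $2N$ on $T_s$. Apply the converse part of Lemma 9.2, and let $\epsilon\to0$ along a sequence for which the jets converge. We obtain a jet with $\|A_s\|\le2$ on $[s-1,s+1]$ and
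$$\|\lambda(A_s(t))-\mu(t)\|_\infty\le C\varphi(|t-s|)\qquad(t\in E\cap[s-1,s+1]). \tag{9.2}$$

We check Definition 4.1(b), up to constants, for $s,s'\in E$ with $0<|s-s'|\le r$. For $r\ge c$ it follows from boundedness, so let $r$ be small. Let $n$ be the number of points of $Z(T_sT_{s'})$, and put $r_j=(4/\kappa)^jr$ for $0\le j\le n$. We may assume $r_n\le1/2$.

Since $E$ is graded, there are points $t_j\in E$ with $\kappa r_j\le|t_j-s|\le r_j$. Their mutual distances are at least $3r$, so one of them is at distance at least $r$ from $Z(T_sT_{s'})$. At that point (9.2) gives $\operatorname{md}(\rho_s,\rho_{s'})\le C\varphi(r)$. Lemma 2.2 carries this estimate to a subinterval of $[s-r,s+r]$ of length $cr$.

After division by a constant, Lemma 8.1 applies. It gives a curve $A$ of norm at most $C$ with $\lambda(A(s))=\lambda(A_s(s))=\mu(s)$ for all $s\in E$. □

This completes the proof of Theorem 1.1. The number of test points must grow with both $m$ and $k$.

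**Proposition 9.4.** *For $E=\mathbb R$, Theorem 9.3 is false with $mk+1$ in place of $N$.*

*Proof.* Choose distinct reals $\alpha_1,\dots,\alpha_m$ symmetric about $0$. Then $P(t,z)=\prod_i\big(z-\alpha_i(1+t^2)^{k/2}\big)$ is a polynomial. Let $\phi\ne0$ be smooth and supported in $[-1,1]$.

The polynomial $q$ of degree at most $mk$ that interpolates $\phi$ at $mk+1$ nodes $t_i$ has coefficients bounded independently of the nodes. Indeed, put $w(t)=\prod_{|t_i|>2}(1-t/t_i)$. Then $q$ is $w$ times the interpolant of $\phi/w$ at the remaining nodes.

Hence, for a small fixed $\epsilon>0$, the polynomial $P+\epsilon\phi$ and all the polynomials $P+\epsilon q$ have only real roots for real $t$, uniformly of size $O((1+|t|)^k)$. Hanselka's theorem [14] states that a polynomial in $\mathbb R[t,z]$, monic in $z$ and real-rooted for all real $t$, equals $\det(zI-B(t))$ for a symmetric matrix polynomial $B$. For $P+\epsilon q$, the bound on the roots forces $B$ to have degree at most $k$ and uniformly bounded coefficients.

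Let $\mu$ be the ordered roots of $P+\epsilon\phi$. Take a smooth cutoff $\chi\ge0$ equal to $1$ near $0$, and put $\mu_h(t)=\chi(t)h^k\mu(t/h)$ for $0<h\le1$. On any $mk+1$ points, $\mu_h$ has a lift $\chi(t)h^kB(t/h)$ whose norm is bounded independently of the points and of $h$.

Suppose that the $\mu_h$ had lifts $A_h$ of bounded norm on all of $\mathbb R$. The curves $h^{-k}A_h(ht)$ would be locally bounded, and their $k$th derivatives would have local oscillation $O(\omega(h))$. As $h\to0$, a subsequence would converge to a matrix polynomial with eigenvalues $\mu$. Then $\phi$ would be a polynomial, a contradiction. □

For $m=1$ we have $N=mk+2$, so $N$ is optimal. For $m\ge2$ we do not determine the least number of test points, nor whether the grading hypothesis in Theorem 9.3 can be removed.
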